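# Working Storage and Redundancy of Universal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, to first order, the trade between working storage and logarithmic redundancy in universal modeling of binary finitely generated sources with a fixed number $k$ of conditional probabilities, all strictly between 0 and 1. The machines are deterministic, read the string once, and are given the position $t$ free of charge. The parameters can be described in $(k/2)\log t$ bits, but for almost every source the optimum redundancy requires twice that storage. More generally, for $0<y\le k$, a mean storage of $\frac12(k+y)\log t$ bits permits the redundancy $(k^2/2y)\log t$ and, for almost every source, no smaller coefficient. For peak storage, $y$ is rounded down to an integer, with the steps located to within $O(\log\log t)$ bits. The lower bounds hold for all such one-pass encoders. The upper bounds concern the ideal code length of a model.

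## I. INTRODUCTION

Universal codes for sources with finitely many parameters have mostly been judged by their redundancy, and by that measure they are well understood. With $k$ parameters, the excess of the mean code length over the entropy cannot be kept below $(k/2)\log t$, to first order, except for a null set of sources (Rissanen [16]). This bound is reached both with known contexts (Krichevsky and Trofimov [8]) and with unknown ones (Weinberger, Rissanen, and Feder [19], Willems, Shtarkov, and Tjalkens [20]).

The paper that introduced the algorithm Context, [15], set a second goal: a working storage comparable to the description of the parameters. Two sizes for that description appear in it. Each context is charged $\log t$ bits, the length of a count, and a remark adds that the charge ought to be halved. For the code length the half is right. We ask which size is right for the storage, and how much compression is lost with less.

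A factor of two is familiar for time-invariant machines. Leighton and Rivest [11] showed that with $S$ states the best limiting mean square error for one probability has order $1/S$ rather than $1/S^2$. Rajwan and Feder [14] studied coding with a fixed number of states; see the survey [2]. Machines whose rules change with time are more powerful. For them, Braverman, Garg, and Woodruff [3] and Braverman, Garg, and Zamir [4] proved storage bounds of order $\log t$ in problems about a coin, up to constant factors. If the whole string can be inspected before anything is stored, $(k/2)\log t$ bits retain nearly all its information on the parameters (Hayashi and Tan [7]).

The closest work known to us is that of Wu, Wang, and Deng [21], who found, within constant factors, the error with which a time-varying machine can estimate a Gaussian mean vector at a prescribed time. They reuse a workspace among the coordinates, and they bound the Fisher information of the state and apply van Trees' inequality, as was done for communication constraints in [1]. Both ideas occur below. For one parameter they show that $O(\sqrt t)$ states give the optimum order of error, so that in estimation no factor of two arises.

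In coding it does arise, because an encoder must hold a good estimate while it gathers the next one. We find the exact constants, and they show that the storage for gathering comes in indivisible units of $\frac12\log t$ bits. In Section II we reduce encoders to models. In Section III we describe an algorithm that shares a few counters among the contexts, and in Section IV we let it find the contexts. The theorems are in Section V.

## II. A REDUCTION OF ENCODERS TO MODELS

Let $x(1)x(2)\cdots$ be a binary string, with $x(t)=0$ for $t\le0$. A *structure function* $f$ maps $\{0,1\}^m$ onto $\{1,\dots,k\}$, and the context of $x(t)$ is $z(t)=f(x(t-m)\cdots x(t-1))$. For $\theta\in(0,1)^k$ we define a source by

$$P_\theta\{x(t)=1\mid x(1)\cdots x(t-1)\}=\theta_{z(t)}. \tag{1}$$

The finitely generated sources of [15] result when $f$ reads the symbols at a few fixed distances in the past. Markov and tree sources are also included.

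Let $p_z=p_z(\theta)$ be the stationary probability of context $z$, a smooth positive function of $\theta$. If all $\theta_z$ lie in $[a,1-a]$, every word of length $m$ has conditional probability at least $a^m$. The past is therefore forgotten geometrically, and with a constant $c=c(a,m)$,

$$\sum_{r\ge1}\bigl|P_\theta\{z(t+r)=z\mid x(1)\cdots x(t)\}-p_z\bigr|\le c. \tag{2}$$

A *machine* retains between two symbols only a binary word $v(t)$, its state. The word $v(0)$ is empty, and $v(t)=F_t(v(t-1),x(t))$ for arbitrary functions $F_t$. The length $b(t)$ of $v(t)$ is the *working storage*. A string of length $T$ gets the code length

$$L=\sum_{t=1}^{T}L_t(v(t-1),x(t))+L_T^*(v(T)). \tag{3}$$

The terms may be any real numbers such that the sum of $2^{-L}$ over the strings of length $T$ is at most one. Any one-pass encoder whose code words for these strings are prefix-free has this form, the last term counting the bits it emits on termination. A *model* is a machine with $L_t=-\log q_t(x\mid v)$ and $L_T^*=0$, where $q_t$ is a conditional probability. Its $L$ is the ideal code length of [15], [17]. Logarithms written $\log$ are binary.

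The redundancy is $R_\theta(T)=E_\theta[L+\log P_\theta(x(1)\cdots x(T))]$. We measure the redundancy and the mean storage by

$$\rho(\theta)=\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T},\qquad \sigma(\theta)=\limsup_{T\to\infty}\frac1T\sum_{t=2}^T\frac{E_\theta b(t)}{\log t}. \tag{4}$$

For each $T$, every machine is matched by a model with the same states. This follows by the device known as weight pushing, [13]. Put $Z_T(v)=2^{-L_T^*(v)}$ and, going backward,

$$Z_{t-1}(v)=\sum_x2^{-L_t(v,x)}Z_t(F_t(v,x)).$$

Let $q_t(x\mid v)$ be the share of the term $x$ in this sum. The product of these probabilities along a string is $2^{-L}/Z_0$, and $Z_0\le1$. Hence

$$R_\theta(T)\ge\sum_{t=1}^T\delta_\theta(t),\qquad \delta_\theta(t)=E_\theta D\bigl(\theta_{z(t)}\,\|\,q_t(1\mid v(t-1))\bigr), \tag{5}$$

where $D$ is the binary divergence. For a model, equality holds. In general the $q_t$ depend on $T$, and our proofs allow for this.

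## III. A COUNTER SHARING ALGORITHM

The leading half of the digits of a count gives the estimate used for coding. The trailing half is where new symbols accumulate until they can change the estimate. If we separate the two, only the estimates need be kept for all contexts at all times. The short counters that remain may be lent to one context after another.

Let $f$ be known, and choose a real number $y$, $0<y\le k$, as the mean number of counters. The first $T_0$ symbols get probability $1/2$, where $T_0$ is a large constant. The rest of the string is cut into stages. For the stage that follows position $T=T_i$, put

$$\lambda=\lceil\log T\rceil,\qquad h=\lceil\tfrac12\log T+2\log\lambda\rceil,\qquad n=\lfloor T/\lambda\rfloor .$$

The stage has a preparatory part of $\lfloor T/\lambda^{3/2}\rfloor$ symbols, followed by a main part of $n$ symbols, and it ends at $T_{i+1}$.

The algorithm keeps estimates $\hat\theta_z$, which are multiples of $2^{-h}$ in $[0,1]$, initially $1/2$. Let $\hat\theta^*$ be their vector, clipped to $[2^{-h},1-2^{-h}]$. At every position, symbol 1 is given the current value of $\hat\theta^*_{z(t)}$ as its probability.

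A *counter* for context $z$ with reference $u\in[0,1]$ starts at zero. At each position $s$ with $z(s)=z$ it adds $x(s)-\tilde u(s)$, where

$$\tilde u(s)=\lambda^{-2}\bigl(\lfloor\lambda^2us\rfloor-\lfloor\lambda^2u(s-1)\rfloor\bigr). \tag{6}$$

It stops changing once its modulus exceeds $\lambda^5\sqrt T$. Observe that the sum of $\tilde u(s)-u$ over any interval has modulus less than $\lambda^{-2}$. A counter takes $O(\lambda^7\sqrt T)$ values. A stage proceeds as follows.

1) In the preparatory part, for each $z$ and for $r=1,\dots,h$ in turn, make two tests, each with one counter on $\lfloor T/\lambda^3\rfloor$ new symbols. The first has $u=\hat\theta_z+2^{-r}$, and it replaces $\hat\theta_z$ by $u$ if the counter ends at $\lambda\sqrt T$ or above. The second has $u=\hat\theta_z-2^{-r}$, and it replaces $\hat\theta_z$ by $u$ if the counter ends at $-\lambda\sqrt T$ or below. A test with $u\notin[0,1]$ does nothing.

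2) Number the positions of the main part modulo $n$, and put $n_1=\lfloor yn/k\rfloor$. Assign to context $z$ the set $U_z$ of positions $(z-1)n_1,\dots,zn_1-1$, which consists of one or two intervals. On each interval run a counter with reference $\hat\theta_z$. At its end keep only the nearest multiple of $\sqrt T/\lambda^2$, and release the counter. Let $X_z$ be the sum of the kept values.

3) At the end of the stage replace all the $\hat\theta_z$ simultaneously by
$$\hat\theta_z+\frac{kX_z}{y\,T\,p_z(\hat\theta^*)}, \tag{7}$$
clipped to $[0,1]$ and rounded to a multiple of $2^{-h}$.

We call this algorithm Share. Step 2 is McNaughton's wrap-around schedule [12], and Step 3 is a stochastic approximation [18]. Step 1 repairs gross errors, which the short counters could not otherwise correct. For example, with $k=4$, $y=2$, and $n$ even, two counters serve contexts 1 and 3 in the first half of the main part, and contexts 2 and 4 in the second.

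The estimates take $(k/2)\log T+O(\log\lambda)$ bits, and each running counter takes $\frac12\log T+O(\log\lambda)$ bits. The kept values and the last $m$ symbols take $O(\log\lambda)$ bits. At most $\lceil y\rceil$ counters run at once, and their mean number over a stage is at most $y+o(1)$. Since $T_{i+1}/T_i\to1$, we have, for every string and every source respectively,

$$b(t)\le\tfrac12(k+\lceil y\rceil)\log t+O(\log\log t),\qquad \sigma(\theta)\le\tfrac12(k+y). \tag{8}$$

## IV. UNIVERSAL MODEL

The contexts can be found with a storage of smaller order. The design parameter is now a function $y(k)\in(0,k]$. Put $m'=\lfloor\log\log\lambda\rfloor$, keep the last $m'+1$ symbols, and begin the preparatory part of each stage with one more step.

0) During $\lambda^3$ symbols, count how often each word of length $m'$ is followed by 0 and by 1. Form the relative frequency of 1 after each word, taking it as $1/2$ if the word did not occur. Join two words if their frequencies differ by at most $1/m'$, and take the connected classes as contexts. If this partition of the pasts differs from the one in use, adopt it and reset the estimates to $1/2$.

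We start with a single context. Steps 1–3 use the current partition, its number $k$ of classes, and $y=y(k)$. There are at most $2^{m'}\le\log\lambda$ classes, so the tests fit in the preparatory part when $T_0$ is a large absolute constant. The new counts and the partition take $O((\log\log t)^2)$ bits.

Contexts with equal probabilities get fused. This does not change the source, so here we may take the $\theta_z$ to be distinct.

## V. MAIN THEOREMS

We read $k^2/0$ as $\infty$. "Almost every" refers to Lebesgue measure on $(0,1)^k$.

**Theorem 1:** *Fix a structure function with $k$ contexts.*

a) *For $0<y\le k$, the model Share satisfies (8), and $\rho(\theta)\le k^2/(2y)$ for every $\theta\in(0,1)^k$.*

b) *For any machine and almost every $\theta$, if $\sigma(\theta)\le\frac12(k+y)$ with $0\le y\le k$, then $\rho(\theta)\ge k^2/(2y)$.*

c) *For any machine and almost every $\theta$, if $j\in\{0,\dots,k-1\}$ and*
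$$b(t)-\tfrac12(k+j+1)\log t\to-\infty\quad\text{in }P_\theta\text{-probability},$$
*then $\rho(\theta)\ge k^2/(2j)$.*

**Corollary:** *For any machine and almost every $\theta$, the optimum redundancy $\rho(\theta)=k/2$ requires $\sigma(\theta)\ge k$. Share with $y=k$ attains both values.*

**Theorem 2:** *Apply the model of Section IV, which is not given $f$, $m$, or $k$, to any source (1) with $k$ distinct probabilities, and write $y=y(k)$. Then $\rho(\theta)\le k^2/(2y)$ and $\sigma(\theta)\le\frac12(k+y)$. With probability one, for all large $t$,*
$$b(t)\le\tfrac12(k+\lceil y\rceil)\log t+O((\log\log t)^2).$$

We also consider a workspace fixed in advance. Given $f$ and $0<a<1/2$, let $R^*(T,\beta)$ be the infimum of $\max_{\theta\in[a,1-a]^k}R_\theta(T)$ over all machines with $b(t)\le\beta\log T$ for all strings and all $t\le T$. The machine may be designed for the length $T$.

**Theorem 3:** *If $\beta>(k+1)/2$, then*
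$$\lim_{T\to\infty}\frac{R^*(T,\beta)}{\log T}=\frac{k^2}{2}\int_0^1\frac{du}{\min\{k,\lfloor2\beta/u\rfloor-k\}}, \tag{9}$$
*and the limit is attained by models. If $0<\beta<(k+1)/2$, the ratio tends to infinity.*

The proofs are in the Appendix.

## VI. DISCUSSION

For $k/2<\sigma\le k$, the best pairs in Theorem 1 satisfy

$$(\sigma-k/2)\,\rho=(k/2)^2 .$$

In words, the storage in excess of the description length of the parameters, multiplied by the redundancy, is the square of that description length. Both charges in [15] thus have an exact meaning. At the optimum, a parameter costs $\frac12\log t$ bits of code and $\log t$ bits of storage.

We illustrate the peak storage with the example of [15] in which a symbol depends on its predecessor and on the symbol 100 places back. Here $k=4$, and the parameters are described in $2\log t$ bits.

| Peak storage, divided by $\log t$ | Least $\rho$, for almost every source |
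|---|---|
| below $5/2$ | $\infty$ |
| between $5/2$ and $3$ | $8$ |
| between $3$ and $7/2$ | $4$ |
| between $7/2$ and $4$ | $8/3$ |
| above $4$ | $2$ |

Within a row, added storage does not lower $\rho$. The reason, made precise in the Appendix, is that a machine cannot gather information in $d$ directions at once without about $t^{d/2}$ states for each value of its estimate. No joint encoding of the counts avoids this. With a preset workspace the steps disappear from the total redundancy, because more counters fit early in the string than late. For a first-order Markov source, (9) equals $2-\beta/2$ when $3/2<\beta\le2$.

We end with the limits of these results. They are asymptotic for fixed $k$, and Share is not offered as a practicable algorithm. We do not settle what happens within $O(\log\log t)$ bits of a step, or at $\beta=(k+1)/2$. The upper bounds do not charge for the position $t$, for scratch space within one update, or for the registers of an arithmetic coder. If these are charged, the lower bounds remain valid, but we do not claim that they are attained.

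## APPENDIX

Code lengths and divergences are here measured in natural units, and the storage in bits.

### Proof of Theorem 1a)

The bounds (8) were shown in Section III. The estimates below are uniform for $\theta\in[a,1-a]^k$. We also let $y=y_i$ vary with the stage, provided it stays between a positive constant and $k$. We consider stages with large $T$.

Write $\chi(s)$ for the indicator of $z(s)=z$. If we disregard the stopping, the value of a counter after $r$ positions is

$$\sum\chi(s)(x(s)-\theta_z)+\sum(\chi(s)-p_z)(\theta_z-\tilde u(s))+rp_z(\theta_z-u)+O(1). \tag{A1}$$

Condition on the past at the start of the counter. The first sum is a martingale with bounded differences. Let $g=\max|\theta_z-\tilde u(s)|\le1$. By (2), the mean of the second sum has modulus at most $cg$, and its Doob martingale has differences of modulus at most $2cg$. Its second moment is therefore $O(g^2r)$.

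Call a counter *regular* if (A1) differs from $rp_z(\theta_z-u)$ by less than $\lambda\sqrt T$ for every $r$ in its interval. Let $G_1$ be the event that all counters of Step 1 are regular, and $G$ the event that all counters of the stage are. By Azuma's inequality and a union bound, $G$ fails with probability $O(T^{-3})$, whatever the earlier stages did.

Put $\alpha=\lambda^5/\sqrt T$. A regular upward test makes a replacement only if $\theta_z>u$. It certainly makes one if $\theta_z\ge u+\alpha$, because $\lfloor T/\lambda^3\rfloor p_z\alpha\ge2\lambda\sqrt T$. Both statements remain true if the counter stops, and the downward test is symmetric. On $G_1$, therefore, Step 1 never increases an error. By induction, the error after the tests with index $r$ is at most $2^{-r}+\alpha$. If $e$ and $e_1$ denote $\hat\theta_z-\theta_z$ before and after Step 1, then on $G_1$

$$|e_1|\le\min\{|e|,2\alpha\}.$$

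On $G$ the counters of Step 2 do not stop, since $2\alpha n+\lambda\sqrt T<\lambda^5\sqrt T$. For these counters $g\le2\lambda^{-2}$ on $G_1$. Moreover, $p_z(\hat\theta^*)=p_z+O(\alpha)$, and the increment in (7) is $O(\alpha)$. Insert (A1) into (7). On $G$, the error $e_2$ at the end of the stage is $O(\alpha)$ and satisfies

$$|e_2|\le\Bigl|\Bigl(1-\frac1\lambda\Bigr)e_1+\frac{k\mu}{yTp_z}\Bigr|+\Delta,\qquad \mu=\sum_{s\in U_z}\chi(s)(x(s)-\theta_z).$$

Here $\Delta$ collects the second sum in (A1), the roundings, and the error in $p_z$, and $E[\Delta^21_G]=O(\lambda^{-4}T^{-1})$.

Given the past at the start of Step 2, $\mu$ has mean zero and variance at most $\theta_z(1-\theta_z)(p_zn_1+c)$. Put

$$V_i=T_iEe^2,\qquad \kappa_i=\frac{k\theta_z(1-\theta_z)}{y_ip_z}.$$

Minkowski's inequality gives

$$\sqrt{T\,Ee_2^2}\le\Bigl[(1-1/\lambda)^2V_i+\frac{\kappa_i+o(1)}{\lambda}\Bigr]^{1/2}+O(\lambda^{-2}).$$

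Since $T_{i+1}/T_i=1+(1+o(1))/\lambda_i$, it follows that

$$V_{i+1}\le V_i-(1-o(1))\frac{V_i}{\lambda_i}+\frac{\kappa_i+o(1)}{\lambda_i}.$$

Summation over the stages yields

$$\sum V_i/\lambda_i\le(1+o(1))\sum\kappa_i/\lambda_i+O(1). \tag{A2}$$

If $G$ holds in this stage and in the preceding one, the error stays at most $|e|=O(\alpha)$ while the stage is coded. Each occurrence of $z$ then costs a divergence of at most $(1+o(1))e^2/(2\theta_z(1-\theta_z))$. Given the past at $T$, the expected number of occurrences is $(1+o(1))p_zT/\lambda$. In the remaining event each symbol costs at most $h$, which contributes $O(1)$ over all the stages together. We sum over $i$ and $z$ and use (A2). For a string of length $t$ we get

$$R_\theta(t)\le(1+o(1))\sum_{i:\,T_i<t}\frac{k^2}{2y_i}\ln\frac{T_{i+1}}{T_i}. \tag{A3}$$

With constant $y$ this proves a). Q.E.D.

### Proof of Theorem 2

For large $T$ we have $m'\ge m$. Every word of length $m'$ has conditional probability at least $a^{m'}=(\log\lambda)^{-O(1)}$. Cut the $\lambda^3$ symbols of Step 0 into blocks of length $m'+1$ and compare with a binomial variable. A given word then occurs at least $\lambda^{2.9}$ times, except with probability $e^{-\lambda^2}$.

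By Azuma's inequality, the sum of $x(s)-\theta_{z(s)}$ over the positions following that word has modulus at most $\lambda^{2.6}$, except with probability $2e^{-\lambda^2}$. Thus, with probability $1-O(T^{-3})$, all frequencies are within $\lambda^{-0.3}$ of their true values. Since $\lambda^{-0.3}=o(1/m')$ and $1/m'\to0$, Step 0 then returns the true partition.

By the Borel–Cantelli lemma, only finitely many stages get a wrong partition, which proves the bound on $b(t)$. The storage is always $O(\lambda\log\lambda)$, so wrong partitions do not affect $\sigma$. For the redundancy, include in $G_1$ and $G$ the requirement that Step 0 be right in this stage and in the preceding one. Define the error to be 1 whenever the partition in use is wrong. The proof of (A3) then applies unchanged. Q.E.D.

### An Occupation Bound

The converse rests on the following lemma. It is a form, for arbitrary finite chains, of the parabolic Alexandrov–Bakelman–Pucci estimate of Krylov [9]; for difference schemes, see Kuo and Trudinger [10]. The method of integrating over the slopes of supporting planes comes from that theory. A bound with the same exponent, for spreading mass on a lattice, is in [5].

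**Lemma 1:** *Let $v_0,\dots,v_N$ be a finite, possibly inhomogeneous, Markov chain with $v_0$ fixed and all nonzero transition probabilities at least $\gamma$. Let $Y_i$ be a martingale in $\mathbb R^k$ that is a function of $(i,v_i)$, with $Y_0=0$. Let $\mathcal G$ be a set of pairs $(i,v)$, $i<N$, at each of which the covariance of $Y_{i+1}$ given $v_i=v$ has at least $d\ge1$ eigenvalues $\ge1$. Then the expected number $U$ of visits to $\mathcal G$ satisfies*

$$U^{d+1}\le c_k\,\gamma^{-d/2}\,|\mathcal G|\,(E|Y_N|)^d,$$

*where $c_k$ depends only on $k$.*

*Proof:* We consider only states of positive probability. We may assume $U>0$, and then $E|Y_N|>0$. Put $r=U/(2E|Y_N|)$. For $\zeta\in\mathbb R^k$ with $|\zeta|\le r$, define

$$g_\zeta(i,v)=E\Bigl[\#\{i'\ge i:(i',v_{i'})\in\mathcal G\}+\langle\zeta,Y_N\rangle-r|Y_N|\ \Big|\ v_i=v\Bigr]$$

and $M_i=\max_vg_\zeta(i,v)$. Then $M_0=U/2$ and $M_N\le0$. If $v$ attains $M_i$, then

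$$M_i-M_{i+1}=1_{\mathcal G}(i,v)-E[W\mid v_i=v],\qquad W=M_{i+1}-g_\zeta(i+1,v_{i+1})\ge0 .$$

This difference is at most one. It is positive only if $(i,v)\in\mathcal G$ and $E[W\mid v_i=v]<1$. In that case $W\le1/\gamma$ at every successor of $v$, and hence

$$\operatorname{Var}[g_\zeta(i+1,v_{i+1})\mid v_i=v]\le1/\gamma. \tag{A4}$$

For every $\zeta$ in the ball, therefore, at least $U/2$ pairs of $\mathcal G$ satisfy (A4).

Suppose one pair satisfies (A4) for both $\zeta$ and $\zeta'$. The difference of the two functions at time $i+1$ is $\langle\zeta-\zeta',Y_{i+1}\rangle$, whose conditional standard deviation is then at most $2\gamma^{-1/2}$. Hence the components of $\zeta-\zeta'$ along $d$ orthonormal eigenvectors have modulus at most $2\gamma^{-1/2}$. The points of the ball for which this pair satisfies (A4) thus fill a volume of at most $(2\gamma^{-1/2})^d(2r)^{k-d}$.

Integrate over the ball, whose volume is $\omega_kr^k$. We get

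$$\tfrac12U\omega_kr^k\le|\mathcal G|\,2^k\gamma^{-d/2}r^{k-d},$$

and substitution of $r$ gives the claim. Q.E.D.

### An Information Inequality

Fix a machine and a length $T$, and take the model of (5). Adjoin the last $m$ symbols to the state $v(t)$, while $b(t)$ still denotes the original storage. Then $v(t)$ is a Markov chain under every $P_\theta$, and at each time at most $2^{w+m+1}$ states have storage at most $w$.

Fix $\theta^0\in(0,1)^k$ and $0<\eta<1/2$. We use the coordinates $\phi_z=\sqrt{I_z}\,\theta_z$, where $I_z=p_z(\theta^0)/(\theta^0_z(1-\theta^0_z))$. The score $S(t)=\nabla_\phi\ln P_\theta(x(1)\cdots x(t))$ is a martingale. We claim that there are an integer $B\ge\max\{m,\eta^{-2}\}$, a number $\tau>0$, and a small cube $\Theta$ about $\theta^0$, none depending on the machine or on $T$, with two properties for $\theta\in\Theta$.

i) The increment of $S$ over $B$ symbols has conditional covariance at most $(1+\eta)B$ times the identity.

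ii) For $1\le t\le T'=T-B-1$ there are estimates $\hat\phi(t,v)$, not depending on $\theta$, such that $e=\hat\phi(t,v(t))-\phi$ satisfies
$$\delta_\theta(t+B+1)\ge\frac{1-\eta}{2}\,E_\theta\sum_z\min\{e_z^2,\tau^2\}. \tag{A5}$$

The covariance in i) is diagonal. By (2) its entries are at most $(Bp_z(\theta)+c)/(I_z\theta_z(1-\theta_z))$. So i) holds with $B$ large and $\Theta$ small.

For ii), let $\tilde\theta_z(t,v)$ be the mean, under $\theta^0$, of the probability that the model gives to symbol 1 at position $t+B+1$, conditioned on $v(t)=v$ and $z(t+B+1)=z$. Put $\hat\phi_z=\sqrt{I_z}\,\tilde\theta_z$. For large $B$, context $z$ has at that position a conditional $\theta^0$-probability of at least $(1-\eta/4)p_z(\theta^0)$. For small $\Theta$, each continuation of length $B$ has under $\theta$ at least $1-\eta/4$ times its probability under $\theta^0$. Convexity of $D$ in its second argument gives

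$$\delta_\theta(t+B+1)\ge(1-\eta/4)^2\sum_zp_z(\theta^0)\,E_\theta D(\theta_z\|\tilde\theta_z).$$

Finally, $D(p\|q)=\int_p^q\frac{x-p}{x(1-x)}\,dx$. For $p$ near $\theta_z^0$ and small $\tau$, this is at least $(1-\eta/4)\min\{(p-q)^2,\tau^2/I_z\}/(2\theta_z^0(1-\theta_z^0))$. We have (A5).

Let $\pi$ be a smooth probability density for $\phi$, with compact support in $\Theta$ and with $J_\pi=\int|\nabla\pi|^2/\pi<\infty$. A bar denotes probability or expectation with the parameter drawn from $\pi$. For $K\ge1$ put

$$\ell(t)=\bar E\sum_z\min\{te_z^2,K\},\qquad \ell^*(t)=\frac1t\sum_{s=1}^t\ell(s).$$

Call a state at time $t$ *accurate* for $\theta$ if $te_z^2<K$ for all $z$. Two facts are immediate:

$$\bar P\{v(t)\text{ is not accurate}\}\le\ell(t)/K, \tag{A6}$$

$$\pi\{\theta:v\text{ is accurate for }\theta\}\le(4K/t)^{k/2}\max\pi\quad\text{for each state }v. \tag{A7}$$

For $C>0$, let $\nu(t)$ be the number of $d\in\{1,\dots,k\}$ with $b(t)\ge\frac12(k+d)\log t-C$. This is the number of counters for which the machine has room.

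**Lemma 2:** *For $1\le t\le T'$,*

$$k\le\ell(t)/K+\sqrt{\ell(t)\,\Gamma(t)}, \tag{A8}$$

*where*

$$\Gamma(t)=(1+\eta)\Bigl[\frac1t\sum_{s=1}^t\bar E\nu(s)+\frac{k\,\ell^*(t)}{K}\Bigr]+3k\eta+\varepsilon(C)+\frac{4kB+J_\pi}{t}.$$

*Here $\varepsilon(C)$ does not depend on the machine, $t$, or $T$, and it tends to zero as $C\to\infty$.*

*Proof:* Fix $t$ and $\theta$. The score of the state is

$$Y=\nabla_\phi\ln P_\theta(v(t))=E_\theta[S(t)\mid v(t)].$$

Put $J=E_\theta|Y|^2$. We first show that $\bar EJ+J_\pi\le t\Gamma(t)$. By i), $J\le2k(t+B)$, so we may assume $t>B$, and then $J\le4kt$.

The martingale $Y(s)=E_\theta[Y\mid x(1)\cdots x(s)]$ starts at zero and is a function of $(s,v(s))$. Choose $s_0\in\{1,\dots,B\}$ and cut $[0,t]$ at $s_0,s_0+B,s_0+2B,\dots$. This gives full blocks of length $B$ and at most two end blocks. Since $J=E_\theta\langle Y,S(t)\rangle$, orthogonality of martingale increments gives

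$$J=2J-J=\sum_{\text{blocks}}E_\theta\bigl[2\langle\Delta Y,\Delta S\rangle-|\Delta Y|^2\bigr].$$

An end block contributes at most $E_\theta|\Delta S|^2\le2kB$.

For a full block starting at $s$, let $a_1,\dots,a_k$ be the eigenvalues of the covariance of $\Delta Y$ given $v(s)$. Let $\operatorname{rk}(s)$ be the number of them that are $\ge1$. By i) and the Cauchy–Schwarz inequality along each eigenvector, the conditional contribution of the block is at most

$$\sum_{i=1}^k\Bigl(2\sqrt{a_i(1+\eta)B}-a_i\Bigr).$$

Each term is at most $(1+\eta)B$, and a term with $a_i<1$ is at most $2\sqrt{2B}\le3\eta B$. Averaging over $s_0$, we obtain

$$J\le(1+\eta)\sum_{s=1}^{t-B}E_\theta\operatorname{rk}(s)+3k\eta t+4kB. \tag{A9}$$

Let $\mathcal G_d(\theta)$ be the set of pairs $(s,v)$, $1\le s\le t-B$, that are accurate, have $\operatorname{rk}\ge d$, and have storage less than $\frac12(k+d)\log s-C$. Then

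$$\operatorname{rk}(s)\le\nu(s)+k\,1\{v(s)\text{ not accurate}\}+\sum_{d=1}^k1\{(s,v(s))\in\mathcal G_d\}. \tag{A10}$$

Counting the states and using (A7), we find

$$\bar E|\mathcal G_d|\le\sum_{s\le t}2^{m+1-C}s^{(k+d)/2}(4K/s)^{k/2}\max\pi\le c_12^{-C}t^{1+d/2}.$$

Apply Lemma 1 to the chain observed at the cut points, once for each $s_0$. We may take $\gamma=a^B$, where $\Theta\subset[a,1-a]^k$, and we have $E_\theta|Y|\le\sqrt{4kt}$. By Jensen's inequality, the mean number of visits to $\mathcal G_d$ under $\bar P$ is at most

$$B\bigl(c_2\,2^{-C}t^{1+d/2}\,t^{d/2}\bigr)^{1/(d+1)}=B\bigl(c_22^{-C}\bigr)^{1/(d+1)}t.$$

The constants $c_1,c_2$ do not depend on the machine, $t$, $T$, or $C$. Put $\varepsilon(C)=2B\sum_d(c_22^{-C})^{1/(d+1)}$. Then (A6), (A9), and (A10) give $\bar EJ+J_\pi\le t\Gamma(t)$.

We finish with the proof of van Trees' inequality [6], applied to a truncated error. Let $\psi$ clip each coordinate to $[-\sqrt{K/t},\sqrt{K/t}]$. Integration by parts in $\phi_z$, for each value of $v(t)$, gives

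$$\bar E\langle\psi(e),Y+\nabla\ln\pi\rangle=\sum_z\bar P\{te_z^2<K\}\ge k-\ell(t)/K.$$

As $E_\theta Y=0$, the left side is at most $\sqrt{\ell(t)/t}\,\sqrt{\bar EJ+J_\pi}$. This proves (A8). Q.E.D.

### Proof of Theorem 1b) and c)

Suppose one of them fails on a set of positive measure. By passing to rational bounds and then to a subset, we find $y\ge0$ and $\rho>0$ with $2\rho y<k^2$, a number $t_1$, and a set $A$ of positive measure with the following properties for all $\theta\in A$.

- We have $R_\theta(T)\le\rho\ln T$ for $T\ge t_1$.
- In case b), the average that defines $\sigma$ in (4) is at most $(k+y)/2$ for all $T\ge t_1$.
- In case c), the hypothesis of c) holds with $j=y$.

Let $\theta^0$ be a density point of $A$. Given $\eta$ and $K$, shrink a fixed bump function about $\theta^0$ until it gives a density $\pi$, supported in $\Theta$, with $\pi(A^c)\le\eta/K$. We claim that for fixed $C$,

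$$\frac1t\sum_{s=1}^t\bar E\nu(s)\le y+(k+1)\eta+\frac{k\,\ell^*(t)}K+o(1), \tag{A11}$$

where $o(1)\to0$ as $t\to\infty$, uniformly in $T$.

The complement of $A$ contributes at most $k\eta$. In case c), $P_\theta\{\nu(s)>j\}\to0$ on $A$, and (A11) follows by dominated convergence. In case b), we use on $A$, for $s\ge2$, the inequality

$$\nu(s)\le\frac{2(b(s)+C)}{\log s}-k+\eta+k\,1\bigl\{b(s)<\tfrac12(k-\eta)\log s\bigr\}.$$

It holds by definition when $\nu(s)\ge1$, and its right side is never negative. By (A6), (A7), and the count of states, the event in the last term has $\bar P$-probability at most $\ell(s)/K+O(s^{-\eta/2})$. This gives (A11).

Let $\langle g\rangle$ denote the average of $g(t)$ over $1\le t\le T'$ with weights proportional to $1/t$. On $A$ we use (5) and (A5), noting that $K/t\le\tau^2$ for all but a bounded number of $t$. Off $A$, the quantity averaged in $\ell(t)$ is at most $kK$. Hence, as $T\to\infty$,

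$$\langle\ell\rangle\le\Lambda+o(1),\qquad \Lambda=\frac{2\rho}{1-\eta}+k\eta. \tag{A12}$$

Since $\sum_{t\ge s}t^{-2}\le s^{-1}+s^{-2}$ and $\ell\le kK$, we also have $\langle\ell^*\rangle\le\Lambda+o(1)$.

Average (A8) and use the Cauchy–Schwarz inequality to get $k\le\langle\ell\rangle/K+\sqrt{\langle\ell\rangle\langle\Gamma\rangle}$. Letting $T\to\infty$ and then $C\to\infty$, we obtain

$$k\le\frac\Lambda K+\Bigl(\Lambda\Bigl[(1+\eta)\Bigl(y+(k+1)\eta+\frac{2k\Lambda}{K}\Bigr)+3k\eta\Bigr]\Bigr)^{1/2}.$$

This no longer involves $\pi$. Let $K\to\infty$ and $\eta\to0$. The result is $k^2\le2\rho y$, a contradiction. Q.E.D.

### Proof of Theorem 3

For $0<u<1$, let $j(u)$ be the number of $d\in\{1,\dots,k\}$ with $\frac12(k+d)u\le\beta$. Let $\Omega_d$ be the interval on which $j(u)=d$. The interval $\Omega_0$ has positive length exactly when $\beta<(k+1)/2$. Otherwise the right side of (9) is $\frac12k^2\sum_{d\ge1}|\Omega_d|/d$.

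For the upper bound, let $\beta>(k+1)/2$. In each stage of Share, take as $y_i$ the largest integer $\le k$ for which the storage bound (8) fits in $\beta\log T$ bits. For large $T$ we have $y_i\ge1$ throughout. Further, $y_i=j(\log T_i/\log T)$ except in stages whose values of $\ln(T_{i+1}/T_i)$ total $O(\log\log T)$. Now (A3) gives the bound.

For the lower bound, take admissible machines along a sequence $T\to\infty$, with maximum redundancy at most $\rho\ln T$ for some finite $\rho$. Take $\theta^0=(\frac12,\dots,\frac12)$ and $\Theta\subset[a,1-a]^k$. Then (A12) and the bound on $\langle\ell^*\rangle$ hold as before.

Suppose $\log t/\log T$ stays in a compact part of the interior of $\Omega_d$. For large $T$, the storage bound gives $\nu(s)\le d$ whenever $t/\log T\le s\le t$. The mean of $\nu(s)$ over $s\le t$ is then at most $d+o(1)$. For all other $t$ it is at most $k$.

Let $\langle g\rangle_d$ be the part of $\langle g\rangle$ that comes from the $t$ with $\log t/\log T\in\Omega_d$. By what was just shown,

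$$\langle\Gamma\rangle_d\le d|\Omega_d|+\epsilon+o(1),\qquad \epsilon=4k\eta+2k\Lambda/K+\varepsilon(C).$$

Summing (A8) over these $t$, with the same weights, gives

$$k|\Omega_d|\le\Lambda/K+\sqrt{\langle\ell\rangle_d\,(d|\Omega_d|+\epsilon)}+o(1).$$

The $\langle\ell\rangle_d$ add up to at most $\Lambda+o(1)$. For large $K$ we therefore have

$$\Lambda\ge\sum_{d:\,|\Omega_d|>0}\frac{(k|\Omega_d|-\Lambda/K)^2}{d|\Omega_d|+\epsilon}.$$

Let $C\to\infty$, then $K\to\infty$, and then $\eta\to0$. If $|\Omega_0|>0$, the right side is unbounded, so no finite $\rho$ is possible. Otherwise $2\rho\ge k^2\sum_{d\ge1}|\Omega_d|/d$. Q.E.D.
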